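# Sharp Convergence Rates of Overlapping Decomposition Methods for Total Variation Minimization in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential and parallel overlapping decomposition methods for the predual of a total variation problem with a general forward operator and inexact local solvers. The known bound on their energy error after $n$ iterations is $O(n^{-1})$. For scalar images on a $d$-dimensional box and arbitrary square integrable data, we prove that the unchanged algorithms converge with order $n^{-(d+1)/d}$. This exponent is optimal for every $d\ge2$. On general Lipschitz domains we obtain the exponents $3/2$ for $d=2$, $4/3$ up to a logarithm for $d=3$, and $(2d-2)/(2d-3)$ for $d\ge4$. For images with two or more channels we show that the order $n^{-1}$ cannot be improved.

## 1 Introduction

Images, volumes and videos are often too large to be processed in one piece. Domain decomposition replaces the reconstruction problem by repeated problems on subdomains, and its cost is governed by the number of repetitions. We determine the order of this number for the model

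$$\inf_{u\in L^2(\Omega)^m\cap BV(\Omega)^m}\ \tfrac12\|Tu-g\|^2+\tfrac\beta2\|u\|^2+\lambda\int_\Omega|Du|. \tag{1}$$

Here $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain and $m$ is the number of channels. The operator $T$ is bounded and linear, $g$ is square integrable, $\beta\ge0$ and $\lambda>0$. We assume that $B:=T^*T+\beta I\ge c_BI$ for some $c_B>0$.

With $f:=T^*g$ and $V:=H_0^{\rm div}(\Omega)^m$, the predual problem is

$$\min_{p\in K}\ \mathcal D(p):=\tfrac12\|\operatorname{div}p-f\|_{B^{-1}}^2,\qquad K:=\{p\in V:|p|\le\lambda\text{ a.e.}\}, \tag{2}$$

where $|\cdot|$ is the Frobenius norm. Put $u(p):=B^{-1}(f-\operatorname{div}p)$. If $\hat p$ solves (2), then $\hat u:=u(\hat p)$ solves (1), see [8, Proposition 1.1].

Early methods such as [6] split (1) directly and may miss the minimizer [13]. Convergent methods based on (2) were given by Hintermüller and Langer [9] and by Chang, Tai, Wang and Yang [4]. The latter proved the rate $O(n^{-1})$ for denoising with overlapping subdomains. Hilb and Langer [8, Theorem 4.2] extended this rate to general $T$ and $m$ and to approximate local minimization. Related Schwarz methods have the same bound [12, 15, 16]. We know of no published bound of better order for the algorithms of [4, 8] applied to (2), and of no published matching lower bound.

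We show that the worst-case order of these algorithms on boxes is exactly

$$n^{-(d+1)/d}\quad\text{if }m=1,\qquad\qquad n^{-1}\quad\text{if }m\ge2 .$$

For $m=1$ we obtain an exponent larger than one on every Lipschitz domain, with no assumption beyond those of [8].

The proof glues the local solutions level set by level set. The cost of gluing is a flux through the thin layer between two level sets. After the dual variables are replaced by suitable fields with the same divergence, this flux can be estimated along straight lines, and most lines leave a thin layer quickly.

Sections 2 and 3 introduce the setting and the algorithms. Section 4 states the main results and proves the upper bounds, and Section 5 proves the lower bounds. Section 6 compares the results with the literature and derives the order $n^{-2(d+1)/d}$ for an accelerated variant. Section 7 concludes.

## 2 Fundamentals

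We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$-norm and inner product, and set

$$\|p\|_*^2:=\langle\operatorname{div}p,B^{-1}\operatorname{div}p\rangle,\qquad e(p):=\mathcal D(p)-\mathcal D(\hat p).$$

Dividing $p$ and $f$ by $\lambda$, we assume from now on that $\lambda=1$. Since $\mathcal D$ is quadratic,

$$\mathcal D(q)=\mathcal D(p)-\langle u(p),\operatorname{div}(q-p)\rangle+\tfrac12\|q-p\|_*^2. \tag{3}$$

Together with the optimality of $\hat p$ this gives, for $p\in K$,

$$\tfrac{c_B}2\|u(p)-\hat u\|^2\le\tfrac12\|p-\hat p\|_*^2\le e(p)\le\langle u(p),\operatorname{div}(\hat p-p)\rangle. \tag{4}$$

We use the coarea formula and one-dimensional slicing of $BV$ functions [1, Theorem 3.40 and Section 3.11]. We also use that, for $m=1$, the smooth compactly supported fields in $K$ are dense in $K$ in the norm of $V$ [10].

### 2.1 Decomposition Setting

Let $\theta_1,\dots,\theta_M:\Omega\to[0,1]$ be Lipschitz functions with $\sum_i\theta_i=1$. Their supports are the subdomains. For a Lipschitz function $\omega\ge0$ let

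$$K_\omega:=\{v\in V:|v|\le\omega\},\qquad K_i:=K_{\theta_i}.$$

For $p\in K$ and $z\in L^2(\Omega)^m$ we define the *defect*

$$J_p(z;\omega):=\sup_{v\in K_\omega}\langle z,\operatorname{div}(v-\omega p)\rangle\in[0,\infty].$$

For a set $E$ we write $J_p(E;\omega):=J_p(1_E;\omega)$.

**Lemma 2.1.** *The set $K_\omega$ is the closure of $\omega K$ in $V$. For $m=1$ the following hold.*

1. *$J_p(z;\omega)=\int_{\{\omega>0\}}\omega|Dz|-\langle z,\operatorname{div}(\omega p)\rangle$. If this is finite, it equals $\int_{\mathbb R}J_p(\{z>t\};\omega)\,dt$.*
2. *If $\sum_a\omega_a\le L\omega$ for a countable family of Lipschitz functions $\omega_a\ge0$ and some $L>0$, then $\sum_aJ_p(z;\omega_a)\le LJ_p(z;\omega)$.*

*Proof.* For $v\in K_\omega$, the fields $\omega v/\max(\omega,\eta)\in\omega K$ are bounded in $V$ and tend to $v$ in $L^2$ as $\eta\to0$. So $v$ lies in the weak closure of the convex set $\omega K$, which equals its strong closure.

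By density it suffices to take the supremum over $v=\omega\phi$ with $\phi\in C_c^\infty(\Omega)^d$ and $|\phi|\le1$. These fields are limits in $V$ of $(\omega-\eta)_+\phi$, which have compact support in $\{\omega>0\}$. This gives the first formula in (1). The second follows from the coarea formula and $\int_\Omega\operatorname{div}(\omega p)=0$.

For (2), take finitely many $v_a\in K_{\omega_a}$ and note that $\omega p+L^{-1}\sum_a(v_a-\omega_ap)\in K_\omega$. ∎

## 3 Algorithm

The following are Algorithms 1 and 2 of [8]. Fix $p^0\in K$, a relaxation parameter $\sigma$ and an accuracy $\rho\in(0,1]$. In iteration $n$, for $i=1,\dots,M$, let

$$G_i^n:=\mathcal D(p_{i-1}^n)-\min_{v\in K_i}\mathcal D(p_{i-1}^n+v-\theta_ip^n).$$

Choose any $\tilde v_i^n\in K_i$ with

$$\mathcal D(p_{i-1}^n)-\mathcal D(p_{i-1}^n+\tilde v_i^n-\theta_ip^n)\ge\rho\,G_i^n,$$

and set $s_i^n:=\sigma(\tilde v_i^n-\theta_ip^n)$. The next iterate is $p^{n+1}:=p^n+\sum_is_i^n$. The two algorithms differ in the base points.

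- **Algorithm 1 (parallel).** $p_{i-1}^n:=p^n$ and $\sigma\in(0,1/M]$.
- **Algorithm 2 (sequential).** $p_{i-1}^n:=p^n+\sum_{j<i}s_j^n$ and $\sigma\in(0,1]$.

All points at which $\mathcal D$ is evaluated lie in $K_1+\dots+K_M=K$. The local minima exist by weak compactness. In [8] the local sets are $\theta_iK$. By Lemma 2.1, using their closures $K_i$ does not change $G_i^n$, so every run admitted there is admitted here. We write $u^n:=u(p^n)$.

## 4 Convergence Analysis

In this section, positive constants $c,C$ depend only on $\Omega$, $(\theta_i)$, $\lambda$, $c_B$, $\|B\|$ and an upper bound for $\|f\|+\|\operatorname{div}p^0\|$. They do not depend on $n$, $\rho$ or $\sigma$.

### 4.1 Monotonicity

The first inequality below is the descent estimate of [8, Lemma 4.1].

**Lemma 4.1.** *Let $\delta_n^2:=\sum_iG_i^n$. Both algorithms satisfy*

$$\mathcal D(p^n)-\mathcal D(p^{n+1})\ge\rho\sigma\delta_n^2,\qquad \mathcal D(p_{i-1}^n)\le\mathcal D(p^n),\qquad \|s_i^n\|_*^2\le8\sigma^2G_i^n .$$

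*Moreover, there are $z_1,\dots,z_M$ with $J_{p^n}(z_i;\theta_i)\le G_i^n$ and $\|z_i-u^n\|\le C\delta_n$.*

*Proof.* Convexity gives $\mathcal D(p_{i-1}^n)-\mathcal D(p_{i-1}^n+s_i^n)\ge\rho\sigma G_i^n$. For Algorithm 2 we sum over $i$. For Algorithm 1 we apply convexity to

$$p^{n+1}=(1-\sigma M)p^n+\sigma\sum_i(p^n+\tilde v_i^n-\theta_ip^n).$$

Let $\hat v_i$ be an exact local minimizer, $\hat p_i:=p_{i-1}^n+\hat v_i-\theta_ip^n$ and $z_i:=u(\hat p_i)$. By (3), for $v\in K_i$,

$$\mathcal D(p_{i-1}^n+v-\theta_ip^n)-\mathcal D(\hat p_i)=\langle z_i,\operatorname{div}(\hat v_i-v)\rangle+\tfrac12\|v-\hat v_i\|_*^2 .$$

The first term on the right is nonnegative by optimality. Consequently, for $v=\theta_ip^n$ it equals $J_{p^n}(z_i;\theta_i)$.

The left side is at most $G_i^n$ for $v=\theta_ip^n$ and for $v=\tilde v_i^n$. This bounds the defect, and it shows that both fields lie within $\|\cdot\|_*$-distance $(2G_i^n)^{1/2}$ of $\hat v_i$. The bounds on $s_i^n$ and $z_i-u^n$ follow from the triangle inequality. ∎

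### 4.2 Main Results

A *box* is a product of bounded open intervals.

**Theorem 4.2.** *Let $m=1$ and $\bar n:=2+\rho\sigma n$. The iterates of Algorithms 1 and 2 satisfy*

$$\tfrac{c_B}{2}\|u^n-\hat u\|^2\le\mathcal D(p^n)-\mathcal D(\hat p)\le C\begin{cases}\bar n^{-(d+1)/d}&\text{if $\Omega$ is a box or } d=2,\\[2pt] (\bar n/\log\bar n)^{-4/3}&\text{if }d=3,\\[2pt] \bar n^{-(2d-2)/(2d-3)}&\text{if }d\ge4.\end{cases}$$

The proof is given in Section 4.4.

**Theorem 4.3.** *Let $d\ge2$, $m\ge1$, $B=I$ and $\lambda=1$. There are a box $\Omega$, a partition of unity with $M=2$, and constants $c,C>0$ with the following property. For all $n$, $\rho$ and admissible $\sigma$ there are $f$ and $p^0\in K$ with $\|f\|_\infty+\|\operatorname{div}p^0\|_\infty\le C$ such that every run of either algorithm satisfies*

$$\mathcal D(p^n)-\mathcal D(\hat p)\ge\tfrac12\|u^n-\hat u\|^2\ge c\begin{cases}(2+\sigma n/\rho)^{-(d+1)/d}&\text{if }m=1,\\[2pt] (2+\sigma n/\rho)^{-1}&\text{if }m\ge2.\end{cases}$$

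The proof is given in Section 5. The data depend on $n$ but stay in a bounded set, on which the upper bounds are uniform. Exact local minimization is included. The case $B=I$ arises for $\beta=0$ and unitary $T$, for instance in denoising.

### 4.3 Collection of Useful Results

Throughout this subsection $m=1$. Let $dh$ be the multiple of surface measure on $\mathbb S^{d-1}$ for which

$$\int|h\cdot\xi|\,dh=|\xi|\qquad\text{for all }\xi\in\mathbb R^d .$$

This is the identity behind the Cauchy–Crofton formula. It shows that $|\chi(x,h)|\le\omega(x)$ implies $|\int\chi(x,h)h\,dh|\le\omega(x)$.

We first approximate a given divergence by fields of this form, with control of $\partial_h\chi:=h\cdot\nabla_x\chi$. The representation is in the spirit of the kinetic formulation for unit vector fields [11]. The integral identity used to bound it is classical in second-order elliptic regularity [5, 7].

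**Lemma 4.4.** *Let $\omega\in C_c^\infty(\mathbb R^d)$ with $0\le\omega\le1$, and let $|q|\le\omega$ with $\operatorname{div}q\in L^2(\mathbb R^d)$. For $\eta\in(0,1)$ there are functions $\chi_\eta(x,h)$ with $\chi_\eta(\cdot,h)\in H^1(\mathbb R^d)$ and $|\chi_\eta|\le\omega$ such that*

$$q_\eta:=\int\chi_\eta h\,dh,\qquad k_\eta:=\int|\partial_h\chi_\eta|\,dh$$

*satisfy $\operatorname{div}q_\eta\rightharpoonup\operatorname{div}q$ in $L^2$ as $\eta\to0$, and*

$$\limsup_{\eta\to0}\|k_\eta\|^2\le C_d\int\big(|\operatorname{div}q|^2+|\nabla\omega|^2+|D^2\omega|\big).$$

*Proof.* Regard $\operatorname{supp}\omega$ as a subset of a large flat torus. Put

$$\omega_\eta:=\omega+\eta,\qquad \phi(s):=\frac{s}{\sqrt{1+s^2}},\qquad \Phi(\xi):=\int\Big(\sqrt{1+(h\cdot\xi)^2}-1\Big)dh .$$

Then $\Phi$ is convex with bounded Hessian, $\Phi(\xi)\ge\max(0,|\xi|-C_d)$, and $\nabla\Phi(\xi)=\int\phi(h\cdot\xi)h\,dh$ has norm at most one. Let $z$ minimize

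$$\int\omega_\eta\big(\Phi(\nabla z)+\tfrac12\eta^2|\nabla z|^2\big)-q\cdot\nabla z$$

over the $H^1$ functions on the torus with mean zero. The field $Y:=\nabla\Phi(\nabla z)+\eta^2\nabla z$ solves

$$\operatorname{div}(\omega_\eta Y)=\operatorname{div}q .$$

This equation is uniformly elliptic, so difference quotients give $z\in H^2$ and $Y\in H^1$.

Comparison with the zero function gives $\eta^3\|\nabla z\|^2\le C_d\int\omega$. Hence $\eta^2\nabla z\to0$ in $L^2$. Define $\chi_\eta:=\omega\,\phi(h\cdot\nabla z)$. Then $q_\eta-\omega_\eta Y\to0$ in $L^2$, so $\operatorname{div}q_\eta\to\operatorname{div}q$ in distributions.

Consider the symmetric matrices

$$\mathsf A:=\int\phi'(h\cdot\nabla z)\,h\otimes h\,dh+\eta^2I,\qquad \mathsf Q:=\mathsf A^{1/2}D^2z\,\mathsf A^{1/2}.$$

We have $DY=\mathsf AD^2z$ and therefore $\operatorname{tr}((DY)^2)=|\mathsf Q|^2$. Since $|h\cdot D^2z\,h|\le|\mathsf Q|\;h\cdot\mathsf A^{-1}h$,

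$$\int\phi'(h\cdot\nabla z)\,|h\cdot D^2z\,h|\,dh\le|\mathsf Q|\operatorname{tr}\big(\mathsf A^{-1}(\mathsf A-\eta^2I)\big)\le d\,|\mathsf Q| .$$

Thus $k_\eta\le C_d|\nabla\omega|+d\,\omega|\mathsf Q|$.

For smooth periodic $\zeta$, integration by parts gives

$$\int\zeta\operatorname{tr}((DY)^2)=\int\zeta(\operatorname{div}Y)^2+2(\operatorname{div}Y)\,Y\cdot\nabla\zeta+Y\cdot D^2\zeta\,Y,$$

first for smooth $Y$ and then for $Y\in H^1$ by density. Take $\zeta=\omega_\eta^2$ and insert $\omega_\eta\operatorname{div}Y=\operatorname{div}q-Y\cdot\nabla\omega$. This yields

$$\int\omega^2|\mathsf Q|^2\le C_d\int|\operatorname{div}q|^2+\big(|\nabla\omega|^2+|D^2\omega|\big)|Y|^2 .$$

As $|Y|\le1+\eta^2|\nabla z|$, the bound on $k_\eta$ follows. Finally, $|\operatorname{div}q_\eta|\le k_\eta$, so the divergences converge weakly in $L^2$. ∎

The next lemma compares two dual fields on a thin layer whose boundary has small defect for both.

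**Lemma 4.5.** *Let $\omega\in C_c^\infty(\Omega)$ with $0\le\omega\le1$, let $S:=\operatorname{supp}\omega$, and let $p_1,p_2\in K$. There are $q_1,q_2\in K_\omega$ with $\operatorname{div}q_l=\operatorname{div}(\omega p_l)$, and a function $k\ge0$ vanishing outside $S$ with*

$$\|k\|^2\le C_d\int_S\big(|\operatorname{div}p_1|^2+|\operatorname{div}p_2|^2+|\nabla\omega|^2+|D^2\omega|\big), \tag{5}$$

*such that the following holds. Let $E_1,E_2$ have finite perimeter near $S$, and put $A:=(E_1\triangle E_2)\cap S$. Then for all $\ell>0$ and measurable $O\subset A$,*

$$\int_O|q_2-q_1|\le C_d\int_O\frac{|A\cap B_\ell(x)|}{\ell^d}\,dx+\ell\int_Ak+\ell\sum_{j,l=1}^2J_{p_l}(E_j;\omega). \tag{6}$$

*Proof.* Apply Lemma 4.4 to $\omega p_l$ to obtain $\chi_{l,\eta}$, $q_{l,\eta}$ and $k_{l,\eta}$. Along a subsequence, $q_{l,\eta}\rightharpoonup q_l$ and $k_{1,\eta}+k_{2,\eta}\rightharpoonup k$ in $L^2$. These limits have the stated properties, and only (6) remains to be shown.

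Fix $\eta$ and $h$, and put $y:=\chi_{2,\eta}-\chi_{1,\eta}$. On almost every line with direction $h$, the functions $\chi_{l,\eta}(\cdot,h)$ are absolutely continuous, and each $1_{E_j}$ has finitely many jumps near $S$. To a jump at $x'$ of sign $s=\pm1$ assign the mass

$$\mu(x'):=\sum_{l=1}^2\big(\omega(x')+s\chi_{l,\eta}(x',h)\big).$$

Both summands are nonnegative, so $|y(x',h)|\le\mu(x')$. We sum these masses over the jumps of both sets and integrate over all lines and directions. By slicing, one-dimensional integration by parts and the normalization of $dh$, the result is

$$\mathcal J_\eta:=\sum_{j,l}\Big(\int\omega|D1_{E_j}|-\int_{E_j}\operatorname{div}q_{l,\eta}\Big).$$

By Lemma 2.1, $\mathcal J_\eta\to\sum_{j,l}J_{p_l}(E_j;\omega)$.

For $x\in A$ consider the segment $I:=[x,x+\ell h]$. By polar coordinates, the directions for which almost all of $I$ lies in $A$ have measure at most $C_d\ell^{-d}|A\cap B_\ell(x)|$. For these directions we use $|y|\le2$.

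For the other directions, follow $I$ up to its first exit from $A$. The exit point is either a jump point of some $1_{E_j}$ or a zero of $\omega$, and $y$ vanishes at zeros of $\omega$. Hence, for almost every such $(x,h)$,

$$|y(x,h)|\le\int_{I\cap A}|\partial_hy|+\sum_{x'\in I}\mu(x').$$

When $x$ runs along its line, each point of the line belongs to $I$ for a set of $x$ of length $\ell$. Integration over $x\in O$ and $h$ therefore gives

$$\int_O|q_{2,\eta}-q_{1,\eta}|\le C_d\int_O\frac{|A\cap B_\ell(x)|}{\ell^d}\,dx+\ell\int_A(k_{1,\eta}+k_{2,\eta})+\ell\mathcal J_\eta .$$

The left side is weakly lower semicontinuous, and (6) follows. ∎

We now glue local functions. In the three cases of Theorem 4.2 define, respectively,

$$\gamma(\varepsilon):=\varepsilon^{1/(d+1)},\qquad \gamma(\varepsilon):=\varepsilon^{1/4}\log^{1/2}(2+1/\varepsilon),\qquad \gamma(\varepsilon):=\varepsilon^{1/(2d-2)} .$$

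**Proposition 4.6.** *Let $p\in K$ with $\mathcal D(p)\le\mathcal D(p^0)$ and $\varepsilon:=e(p)^{1/2}>0$. For all $z,z_1,\dots,z_M\in L^2(\Omega)$,*

$$\langle z,\operatorname{div}(\hat p-p)\rangle\le C\sum_{i=1}^M\Big(J_p(z_i;\theta_i)+\gamma(\varepsilon)\,\|z_i-z\|\Big). \tag{7}$$

With $1$ in place of $\gamma(\varepsilon)$, this inequality is elementary and yields the order $n^{-1}$.

*Proof.* We may assume that all defects in (7) are finite. Put $w:=\hat p-p$. By (4), $\|\operatorname{div}w\|\le C\varepsilon$. Also $\varepsilon$, $\|\operatorname{div}p\|$ and $\|\operatorname{div}\hat p\|$ are at most $C$. Let $L_\theta>0$ be a Lipschitz constant of all $\theta_i$.

*Step 1: patches.* Choose a smooth, locally finite partition of unity $(\omega_a)$ and sizes $r_a\in(0,1]$ such that:

- the supports $S_a\subset\Omega$ are compact and have bounded overlap;
- $\operatorname{diam}S_a\le1/(4ML_\theta)$;
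- $|\nabla\omega_a|^2+|D^2\omega_a|\le Cr_a^{-2}$.

On a general domain we take a Whitney partition, for which $r_a\ge c\operatorname{dist}(\cdot,\partial\Omega)$ on $S_a$.

If $\Omega$ is a box, we first reflect across its faces and work on the flat torus made of $2^d$ copies of $\Omega$. Scalars are reflected evenly, and fields with odd normal component. This creates neither divergence nor variation on the mirror planes, so all terms in (7) change by fixed factors. Lemma 2.1 and the local Lemma 4.5 apply on the torus. There we take a finite partition with $r_a=1$.

Let $I_a:=\{i:\theta_i\ge1/(4M)\text{ on }S_a\}$. If $i\notin I_a$, then $\theta_i<1/(2M)$ on $S_a$. By Lemma 2.1, for $p'\in K$,

$$\sum_{a:\,i\in I_a}J_{p'}(E;\omega_a)\le4M\,J_{p'}(E;\theta_i). \tag{8}$$

Lemma 4.5, applied to $\omega_a,p,\hat p$, gives $q_a,\hat q_a,k_a$. The fields $q_a-\omega_ap$ and $\hat q_a-\omega_a\hat p$ are divergence free and bounded by $2\omega_a$. Any series of them therefore converges in $V$. In particular,

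$$\tilde w:=\sum_a(\hat q_a-q_a)\in V,\qquad \operatorname{div}\tilde w=\operatorname{div}w .$$

*Step 2: a weight.* Define

$$\ell_*:=\varepsilon^{1/(d+1)},\qquad \ell_a:=(\varepsilon r_a^2)^{1/(d+1)}\le\ell_*,\qquad b_a:=\min(1,\ell_a/r_a),$$

$$\mathcal W:=|\operatorname{div}w|+\ell_*+\sum_ab_a1_{S_a}+\sum_{a:\,b_a<1}\ell_ak_a .$$

By (5) and bounded overlap, $\|\mathcal W\|^2\le C\ell_*^2+C\sum_ab_a^2|S_a|$. On the torus the last sum is at most $C\ell_*^2$. On a Lipschitz domain we have $|\{\operatorname{dist}(\cdot,\partial\Omega)<s\}|\le Cs$, so the sum is at most

$$C\int_0^{C}\min\Big\{1,(\varepsilon s^{1-d})^{2/(d+1)}\Big\}\,ds .$$

This is $O(\varepsilon^{2/3})$ for $d=2$, $O(\varepsilon^{1/2}\log(2+1/\varepsilon))$ for $d=3$, and $O(\varepsilon^{1/(d-1)})$ for $d\ge4$. In all cases $\|\mathcal W\|\le C\gamma(\varepsilon)$.

*Step 3: reduction to one level.* For $t\in\mathbb R$ put $E:=\{z>t\}$, $E_i:=\{z_i>t\}$ and $A:=\bigcup_i(E_i\triangle E)$. Define

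$$\Psi(t):=\int_E\operatorname{div}w,\qquad j(t):=\sum_iJ_p(E_i;\theta_i),\qquad \mu(t):=\int_A\mathcal W .$$

The layer cake formula and Lemma 2.1 give

$$\int\Psi\,dt=\langle z,\operatorname{div}w\rangle,\qquad \int j\,dt=\sum_iJ_p(z_i;\theta_i),\qquad \int\mu\,dt\le\|\mathcal W\|\sum_i\|z_i-z\| .$$

It thus suffices to prove

$$\Psi(t)\le C\big(j(t)+\mu(t)\big). \tag{9}$$

Fix $t$. Since $\Psi\le\|\operatorname{div}w\|_{L^1}\le C\varepsilon$, we may assume $\Psi>0$, $j<\infty$ and $\mu\le\varepsilon$. The defects with respect to $\hat p$ then satisfy

$$\hat\jmath:=\sum_iJ_{\hat p}(E_i;\theta_i)=j-\Psi-\sum_i\int(1_{E_i}-1_E)\operatorname{div}(\theta_iw)\le j+C\int_A(1+|\operatorname{div}w|).$$

As $\ell_*\le C$, this implies

$$\ell_*(j+\hat\jmath)\le C(j+\mu). \tag{10}$$

*Step 4: avoiding the thick part of $A$.* Let $A_a:=A\cap S_a$ and $\Lambda:=24ML_\theta$. For $b_a<1$ put

$$Z_a:=\{x\in S_a:\ b_a|A_a\cap B_{\ell_a}(x)|>\Lambda\varepsilon\ell_a\},$$

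and let $Z$ be the union of these sets. A maximal $2\ell_a$-separated subset of $Z_a$ has $N_a\le b_a|A_a|/(\Lambda\varepsilon\ell_a)$ points. Hence

$$\sum_aN_a\ell_a\le\frac{\mu}{\Lambda\varepsilon}\le\frac1\Lambda .$$

The balls of radius $2\ell_a$ about these points cover $Z$. So $\theta_i(Z)$ lies in an open set $Y_i\subset\mathbb R$ of length at most $6L_\theta/\Lambda=1/(4M)$. Define

$$\pi_i(s):=\big|[\tfrac1{2M},s]\setminus Y_i\big|,\qquad \varphi_i:=\frac{\pi_i(\theta_i)}{\sum_l\pi_l(\theta_l)},$$

with $\pi_i(s)=0$ for $s\le1/(2M)$.

The denominator is at least $1/(4M)$, because some $\theta_l\ge1/M$ at each point. Thus $(\varphi_i)$ is a partition of unity with $|\nabla\varphi_i|\le C$. Each $\varphi_i$ is locally constant near $Z$, and it vanishes near $S_a$ unless $i\in I_a$.

*Step 5: gluing.* We have

$$\Psi\le\mu+\sum_i\int_{E_i}\varphi_i\operatorname{div}\tilde w=\mu+\sum_i\int_{E_i}\operatorname{div}(\varphi_i\tilde w)-\int\tilde w\cdot\sum_i1_{E_i}\nabla\varphi_i. \tag{11}$$

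The field

$$v_i:=\theta_ip+\frac1{4M}\sum_{a:\,i\in I_a}\big((1-\varphi_i)q_a+\varphi_i\hat q_a-\omega_ap\big)$$

satisfies $|v_i|\le\theta_i$. By Step 1, $4M(v_i-\theta_ip)$ differs from $\varphi_i\tilde w$ by a divergence-free element of $V$. Hence $v_i\in K_i$, and the first sum on the right of (11) is at most $4Mj$.

Since $\sum_i\nabla\varphi_i=0$, the last term of (11) is at most

$$C\sum_a\sum_{i,l\in I_a}\int_{((E_i\triangle E_l)\cap S_a)\setminus Z}|\hat q_a-q_a| .$$

If $b_a=1$, each integral is at most $2b_a|A_a|$. If $b_a<1$, we apply (6) with $\ell=\ell_a$. This is allowed because $j<\infty$, so the sets $E_i$, $i\in I_a$, have finite perimeter near $S_a$. Outside $Z_a$,

$$\ell_a^{-d}|A_a\cap B_{\ell_a}(x)|\le\Lambda\varepsilon\ell_a^{1-d}/b_a=\Lambda b_a .$$

Summing over $a$ and using (8), we bound the last term of (11) by $C\mu+C\ell_*(j+\hat\jmath)$. With (10), this proves (9). ∎

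### 4.4 Proof of Theorem 4.2

Let $e_n:=e(p^n)=\varepsilon^2$, which we may assume positive. Apply (4) and Proposition 4.6 with $z=u^n$ and the functions $z_i$ from Lemma 4.1. This gives

$$\varepsilon^2\le C\big(\delta_n^2+\gamma(\varepsilon)\delta_n\big).$$

As $\varepsilon\le C\gamma(\varepsilon)$, it follows that $\delta_n\ge c\varepsilon^2/\gamma(\varepsilon)$. By Lemma 4.1,

$$e_n-e_{n+1}\ge c\rho\sigma\,\frac{e_n^2}{\gamma(e_n^{1/2})^2}. \tag{12}$$

In the first and third cases the right side is $c\rho\sigma e_n^{1+1/\kappa}$, with $\kappa=(d+1)/d$ and $\kappa=(2d-2)/(2d-3)$, respectively. Convexity of $s\mapsto s^{-1/\kappa}$ yields

$$e_{n+1}^{-1/\kappa}-e_n^{-1/\kappa}\ge\kappa^{-1}e_n^{-1-1/\kappa}(e_n-e_{n+1})\ge c\rho\sigma .$$

Summation and $e_0\le C$ give $e_n\le C\bar n^{-\kappa}$.

In the second case there is nothing to prove if $e_n\le\bar n^{-2}$. Otherwise the logarithm in (12) is at most $C\log\bar n$ in all iterations up to $n$. The same argument with $\kappa=4/3$ then gives $e_n^{-3/4}\ge c\bar n/\log\bar n$. The primal estimate is (4). ∎

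## 5 Lower Bounds

We prove Theorem 4.3. Let $R_0:=\exp(9)$ and

$$\Omega:=(-R_0,R_0)^2\times(0,1)^{d-2},\qquad \theta_2:=\min\{1,(x_1+\tfrac12)_+\},\qquad \theta_1:=1-\theta_2 .$$

We use cylindrical coordinates $(r,\vartheta,y)$ with unit vectors $\mathbf e_r,\mathbf e_\vartheta$. The first channel of a field $p$ is $p^{(1)}$, and $\mathbf e_1$ is the first unit vector of $\mathbb R^m$. Constants in this section depend only on $d$.

### 5.1 Circulation

Let $1<R<R_0$ and $\mathcal A:=\{1<r<R\}$. Let $P\in K$ be continuous with $P^{(1)}=\mathbf e_r$ on $\{r=1\}$ and $\{r=R\}$. Choose

$$f:=\operatorname{div}P+(1_{\{r<1\}}+1_{\{r<R\}})\mathbf e_1 .$$

For $E=\{r<1\}$ or $E=\{r<R\}$, and $p\in K$,

$$d_E(p):=\int_E\operatorname{div}(P-p)^{(1)}=\operatorname{Per}(E;\Omega)-\int_E\operatorname{div}p^{(1)}\ge0 .$$

By (3), $P$ is therefore a minimizer, and

$$e(p)=\sum_Ed_E(p)+\tfrac12\|\operatorname{div}(p-P)\|^2,\qquad \|u(p)-\hat u\|=\|\operatorname{div}(p-P)\| . \tag{13}$$

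Both examples rest on the fact that the algorithms change the circulation

$$\Gamma(p):=\int_{\mathcal A}(p-P)^{(1)}\cdot\nabla\vartheta$$

only slowly.

**Lemma 5.1.** *Let $0<a\le C$, $\varepsilon>0$ and $e(p^0)\le C\varepsilon^2$. Suppose that $\|\operatorname{div}(p-P)\|\ge c\varepsilon$ for all $p\in K$ with $|\Gamma(p)-\Gamma(p^0)|\le a/2$. Then there is $c'>0$, depending only on $C$ and $d$, such that every run satisfies $\|u^n-\hat u\|\ge c\varepsilon$ whenever $\sigma n/\rho\le c'a^2/\varepsilon^2$.*

*Proof.* The angle has a Lipschitz branch on $\mathcal A\cap\{\theta_i>0\}$. So there is a Lipschitz function $\psi_i:\Omega\to[0,1]$ with $2\pi\nabla\psi_i=\nabla\vartheta$ on this set.

A correction $s=s_i^k$ vanishes where $\theta_i=0$. It has the form $\sigma(q'-q)$ with $q,q'\in K$ and $e(q),e(q')\le e_0:=e(p^0)$. It changes $\Gamma$ by

$$2\pi\int_{\mathcal A}\operatorname{div}(\psi_is)^{(1)}-2\pi\int_{\mathcal A}\psi_i\operatorname{div}s^{(1)} .$$

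Both $q+\psi_i(q'-q)$ and $q'-\psi_i(q'-q)$ belong to $K$. Since $d_E\ge0$ on $K$,

$$-\sigma d_E(q')\le\int_E\operatorname{div}(\psi_is)^{(1)}\le\sigma d_E(q).$$

By (13), the change of $\Gamma$ is at most $C(\sigma e_0+\|\operatorname{div}s\|)$ in absolute value. Lemma 4.1 gives $\sum_{k,i}\|\operatorname{div}s_i^k\|^2\le8\sigma e_0/\rho$. By the Cauchy–Schwarz inequality,

$$|\Gamma(p^n)-\Gamma(p^0)|\le C\big(\sigma ne_0+(\sigma ne_0/\rho)^{1/2}\big).$$

This is at most $a/2$ if $c'$ is small. ∎

### 5.2 One Channel

We construct a thin tube that winds $N^d$ times around $\mathcal A$. Let $R=2$, let $N$ be a large integer, and put $b:=1/N$ and $L:=N^d$. For $d=2$ the variable $y$ is absent, and the functions $\varrho_j$ and $\psi$ below equal one.

*The tube.* Divide $[0,1]^{d-2}$ into cubes of side $b$ with centres $y_j$. Take a smooth partition of unity $(\varrho_j)$ with bounded overlap such that:

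- $|D^k\varrho_j|\le Cb^{-k}$ for $k\le2$;
- $\varrho_j\ge c$ where $|y-y_j|_\infty\le2b$;
- the normal derivative of $\varrho_j$ vanishes on the faces of $[0,1]^{d-2}$.

Normalized, evenly reflected bump functions have these properties.

Let $j(1),\dots,j(L)$ consist of $N^2$ sweeps, each visiting every cube once, with consecutive cubes equal or adjacent. A snake path traversed back and forth does this. Let $y_*(t)$ be the piecewise linear curve with $y_*(k)=y_{j(k)}$.

Fix a smooth nondecreasing $\zeta$ with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$. Define

$$H(t,y):=1+\frac1{N^2+1}\Big(\frac1{1+\exp(-t)}+\sum_{k=1}^L\zeta(t-k)\varrho_{j(k)}(y)\Big),$$

$$\tau(t,y):=H(t+1,y)-H(t,y).$$

The function $H$ increases strictly in $t$ from $1$ to $2$. Completed sweeps contribute constants, so the derivatives of $H$ up to order two are bounded independently of $N$. Moreover $0<\tau\le2b^2$, and

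$$\tau\ge cb^2\qquad\text{if }1\le t\le L\text{ and }|y-y_*(t)|_\infty\le b/2. \tag{14}$$

Indeed, for such $t$ the weights $\zeta(t+1-k)-\zeta(t-k)$ sum to one and vanish unless $|t-k|<1$.

Let $X(t,y,\xi)$ be the point with coordinates $r=H+\xi\tau$, $\vartheta=2\pi t$ and $y$. Then $X$ maps $\mathbb R\times(0,1)^{d-2}\times[0,1)$ bijectively onto $\mathcal A$, with Jacobian $2\pi r\tau$. Also $X(t,y,1)=X(t+1,y,0)$. We call $\Sigma:=\{\xi=0\}$ the wall.

*The minimizer.* Let $\nu$ be the unit normal to the surfaces $\{\xi=\text{const}\}$ with $\nu\cdot\mathbf e_r>0$. It is locally Lipschitz in $\mathcal A$, tends to $\mathbf e_r$ as $r\to1,2$, and is tangent to $\partial\Omega$. Its divergence is the mean curvature of these surfaces, so $|\operatorname{div}\nu|\le C$.

With $H^+:=H+\tau$ put

$$S:=\tau\xi(1-\xi)=\frac{(r-H)(H^+-r)}{H^+-H} .$$

The partial derivatives of the last expression in $r,H,H^+$ are bounded by one, so $|\nabla S|\le C$. Set $P:=(1-S)\nu$ in $\mathcal A$, and extend it by $\mathbf e_r$ times a fixed radial cutoff. Then $P\in K$ is continuous, $\|\operatorname{div}P\|_\infty\le C$, and $P=\nu$ on $\Sigma$.

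*The initial value.* Take $\psi\in C_c^\infty((-\frac12,\frac12)^{d-2})$ with $\psi\ge0$ and integral one. Let $\alpha(t):=\min(t-1,L-t)_+/L$, and define

$$Y(t,y):=c_0b^3\alpha(t)\,\psi\Big(\frac{y-y_*(t)}b\Big)\,(1,y_*'(t)),\qquad w\circ X:=\frac{\xi(1-\xi)}{2\pi r\tau}\,(D_{t,y}X)\,Y .$$

We have $\operatorname{div}_{t,y}Y=c_0b^3\alpha'\psi$. A change of variables in $\int w\cdot\nabla\phi$ shows that $w\in V$ and

$$(\operatorname{div}w)\circ X=\frac{\xi(1-\xi)}{2\pi r\tau}\operatorname{div}_{t,y}Y .$$

By (14), $|\operatorname{div}w|\le C\varepsilon$ with $\varepsilon:=b/L=N^{-d-1}$. Further, $w\cdot\nu=0$, and $|w|^2\le S$ if the constant $c_0$ is small. Hence $|P-w|^2\le(1-S)^2+S\le1$, and $p^0:=P-w\in K$.

The support of $w$ stays away from $r=1$ and $r=2$, so $e(p^0)\le C\varepsilon^2$ by (13). Finally, $\Gamma(p^0)=-a$ with

$$a=\tfrac\pi3c_0b^{d+1}\int\alpha\,dt\in[cb,Cb].$$

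*The obstruction.* Let $U:=\min(t_+,L+1)$ on $\mathcal A$, extended by $0$ for $r<1$ and by $L+1$ for $r>2$. The derivative $DU$ consists of $\nabla\vartheta/2\pi$ on $\{0<t<L+1\}$ and a nonnegative jump across $\Sigma$ in direction $\nu$. The rest of $\mathcal A$ has volume at most $Cb^2$.

For smooth $p\in K$ we have $(p-P)\cdot\nu\le0$ on $\Sigma$. Therefore

$$\langle U,\operatorname{div}(p-P)\rangle\ge-\frac{\Gamma(p)}{2\pi}-Cb^2 .$$

By density this holds on all of $K$. Since $\|U\|\le CL$, the condition $\Gamma(p)\le-a/2$ implies $\|\operatorname{div}(p-P)\|\ge c\varepsilon$ for large $N$.

Lemma 5.1 now gives $\|u^n-\hat u\|^2\ge cN^{-2d-2}$ whenever $\sigma n/\rho\le cN^{2d}$. Taking $N=\lceil C(2+\sigma n/\rho)^{1/(2d)}\rceil$ proves Theorem 4.3 for $m=1$. ∎

### 5.3 Several Channels

We use two channels, identified with $\mathbb C$, and set the others to zero. Let $0<\eta\le\delta\le1/2$, where $\delta$ will be fixed below. Put $x:=\log r-\delta$ and $R:=\exp(4+\pi+2\delta)$. Primes denote derivatives in $x$.

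For real functions $A_1,A_2$ of $x$ write

$$[A_1,A_2]:=A_1\,\mathrm e^{\mathrm i\vartheta}\otimes\mathbf e_r+A_2\,\mathrm i\mathrm e^{\mathrm i\vartheta}\otimes\mathbf e_\vartheta .$$

Then $|[A_1,A_2]|^2=A_1^2+A_2^2$, and

$$\operatorname{div}[A_1,A_2]=r^{-1}(A_1'+A_1-A_2)\mathrm e^{\mathrm i\vartheta},\qquad D(F\mathrm e^{\mathrm i\vartheta})=r^{-1}[F',F] .$$

*The minimizer.* With $L:=(\sin1/\sin\eta)^4$, define continuous functions $\phi$ and $F$ by the following table.

| $x$ | $\phi$ | $F$ |
|---|---|---|
| $[0,1]$ | $x$ | $\sin\phi$ |
| $[1,\,4-3\eta]$ | $(4-x)/3$ | $(\sin1)^4/\sin^3\phi$ |
| $[4-3\eta,\,4+\pi-4\eta]$ | $x-4+4\eta$ | $L\sin\phi$ |

We have $F'=F\cot\phi$ and $\sin\phi\le F\le L$, and $F$ vanishes at both ends.

On $\mathcal A':=\{0<x<4+\pi-4\eta\}$ put $P:=[\cos\phi,\sin\phi]$. On the two remaining rings of $\mathcal A$, interpolate linearly in $x$ to the value $\mathbf e_1\otimes\mathbf e_r$ at $r=1$ and $r=R$. Outside $\mathcal A$ use a radial cutoff. Then $P\in K$, with a Lipschitz constant that depends only on $\delta$.

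*The obstruction.* The function $U:=F\mathrm e^{\mathrm i\vartheta}$, extended by zero, is Lipschitz. On $\mathcal A'$ it satisfies $DU=\frac{F}{r\sin\phi}P$. For $p\in K$ we have $1-P:p\ge\frac12|p-P|^2$ on $\mathcal A'$, and so

$$CL\,\|\operatorname{div}(p-P)\|\ge\langle U,\operatorname{div}(p-P)\rangle\ge\frac1{2R_0}\int_{\mathcal A'}|p-P|^2. \tag{15}$$

Also, with $C_1$ independent of $\delta$ and $\eta$,

$$|\Gamma(p)|\le C_1\delta+C_1\|p-P\|_{L^2(\mathcal A')}. \tag{16}$$

*The initial value.* Let $x_-<x_+$ be the points of the third interval where $\phi=\pi/4$ and $\phi=\pi/2$. Put

$$s:=0\ \ (x\le0),\qquad s:=c_0x^2\ \ (0\le x\le1),\qquad s:=c_0\,\frac{\mathrm e^{x-1}\sin1}{F}\ \ (1\le x\le x_+).$$

The field $w:=-r^{-1}[s,s']$ is divergence free. As $r\ge1$, on $[0,x_+]$ we have

$$r\,(1-|P+w|^2)\ge2(s\cos\phi+s'\sin\phi)-s^2-s'^2 .$$

On $[0,1]$ the right side is at least $c_0x^2/2$ if $c_0\le1/10$. On $[1,x_+]$ we have $s'=s(1-\cot\phi)$ and $s\le Cc_0\sin^3\phi$. There the right side is at least $2s\sin\phi-3s^2/\sin^2\phi$, which is nonnegative for a small absolute constant $c_0$.

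Let $\zeta(x)$ fall linearly from $1$ to $0$ on $[x_-,x_+]$ and be constant on either side. Define

$$p^0:=P+\zeta w+c_1\,1_{\{1/2<x<1\}}\,\mathbf e_1\otimes\mathbf e_\vartheta .$$

By convexity and the strict bound on $[\frac12,1]$, we have $p^0\in K$ for a small absolute constant $c_1$. The last term is divergence free, and $|\operatorname{div}(\zeta w)|=r^{-2}|\zeta'|s\le C/L$. By (13), $e(p^0)\le C\varepsilon^2$ with $\varepsilon:=1/L$.

The contribution of $\zeta w$ to $\Gamma$ vanishes on integration in $\vartheta$. Hence $a:=\Gamma(p^0)\in[4c_1,C]$. Now fix $\delta$ with $C_1\delta\le c_1$. If $\Gamma(p)\ge a/2$, then (16) and (15) give $\|\operatorname{div}(p-P)\|\ge c\varepsilon$.

Lemma 5.1 yields $\|u^n-\hat u\|^2\ge cL^{-2}$ whenever $\sigma n/\rho\le cL^2$. Choosing $\eta$ so that $L^2=C(2+\sigma n/\rho)$ completes the proof of Theorem 4.3. ∎

## 6 Comparison

### 6.1 Methods Without Acceleration

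For large $n$, the bound of [8, Theorem 4.2] has order $(\rho\sigma n)^{-1}$. For $m=1$, Theorem 4.2 has strictly better order in every dimension, for the same algorithms, data and local solvers. For $m\ge2$, Theorem 4.3 shows that the exponent in [8] is optimal. The estimate in [8] has explicit constants and also covers abstract Hilbert space problems. Our proof uses the structure of the total variation, and we have not tracked the dependence on $M$ or on the overlap.

The $O(n^{-1})$ bounds in [4, 12, 15, 16] use only the boundedness of $p^n-\hat p$ in $L^2$. The pseudo-linear estimate in [16] gives geometric decay down to a positive threshold, but no better asymptotic order. Recent work [18] characterizes the contraction factor of abstract successive subspace correction and gives sufficient conditions for a sublinear rate.

For Algorithm 1, our proof needs only feasibility and the descent estimate of Lemma 4.1. Theorem 4.2 therefore also covers the continuous version of the additive Schwarz method in [16], whose local feasible sets contain $K_i-\theta_ip^n$.

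### 6.2 Accelerated Methods

With momentum, the order $n^{-2}$ is known for a nonoverlapping method for discretized denoising [14]. See [17] for accelerated overlapping methods. Theorem 4.3 does not apply to these methods, but Proposition 4.6 also yields an order beyond $n^{-2}$. We combine it with acceleration in a product space, as in [3], and with scheduled restarts, as in [19].

A *cycle of length $k$* from $p\in K$ consists of $k$ steps of FISTA [2] for

$$\min\Big\{\tfrac12\Big\|\sum_ix_i-f\Big\|_{B^{-1}}^2:\ x_i\in\operatorname{div}K_i\Big\}.$$

It starts at $x_i=\operatorname{div}(\theta_ip)$ and uses the $B^{-1}$-inner product and step size $1/M$. Each step solves exactly $M$ independent local problems of the form used in Section 3.

The estimate of [2, Theorem 4.4] holds for any feasible comparison point, since its proof does not use optimality of that point. Thus the sum $p^+\in K$ of the final local fields satisfies, with $\tau:=4M/k^2$,

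$$\mathcal D(p^+)\le\min_{v_i\in K_i}\Big\{\mathcal D\Big(\sum_iv_i\Big)+\frac\tau2\sum_i\|v_i-\theta_ip\|_*^2\Big\}=:\mathcal D(p)-\Delta. \tag{17}$$

**Corollary 6.1.** *Let $m=1$, and let $\Omega$ be a box or $d=2$. There is $q_0>1$, with the same dependencies as $C$ in Theorem 4.2, such that the following holds for $1<q\le q_0$. Successive cycles of lengths $k_j=\lceil q^j\rceil$, $j=0,1,\dots$, give an energy error of at most $C_qn^{-2(d+1)/d}$ at the end of each cycle, where $n$ is the total number of steps.*

*Proof.* Let $(v_i)$ attain the minimum in (17). Put

$$p^*:=\sum_iv_i,\qquad z:=u(p^*),\qquad z_i:=z-\tau B^{-1}\operatorname{div}(v_i-\theta_ip).$$

Optimality gives $J_p(z_i;\theta_i)=\langle z_i,\operatorname{div}(v_i-\theta_ip)\rangle$. By (3),

$$\Delta=\sum_iJ_p(z_i;\theta_i)+\tfrac12\|p^*-p\|_*^2+\frac\tau2\sum_i\|v_i-\theta_ip\|_*^2 .$$

Hence $\|z-u(p)\|\le C\Delta^{1/2}$ and $\|z_i-z\|\le C\Delta^{1/2}/k$. With $\varepsilon^2=e(p)$, inequalities (4) and (7) give

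$$\varepsilon^2\le C\big(\Delta+\varepsilon\Delta^{1/2}+\gamma(\varepsilon)\Delta^{1/2}/k\big).$$

For $\kappa=(d+1)/d$ this implies $\Delta\ge c\,e(p)\min\{1,k^2e(p)^{1/\kappa}\}$ with some $c\in(0,1)$.

Let $q_0^{-2\kappa}=1-c$, and let $e_j$ be the error before cycle $j$. We claim that $e_j\le Aq^{-2\kappa j}$ with $A:=\max(e_0,q^{2\kappa})$. Assume this for some $j$. If $e_j\le Aq^{-2\kappa(j+1)}$, the claim for $j+1$ follows from $\Delta\ge0$. Otherwise $k_j^2e_j^{1/\kappa}\ge1$, and so $e_{j+1}\le(1-c)e_j\le q^{-2\kappa}e_j$. The first $j$ cycles take at most $C_qq^j$ steps, which completes the proof. ∎

## 7 Conclusion

On boxes, the worst-case order of the sequential and parallel overlapping methods is $n^{-(d+1)/d}$ for scalar images and $n^{-1}$ for images with several channels. Solving the local problems to any fixed relative accuracy does not change these exponents. The gain in the scalar case comes from the coarea formula and the estimate along lines in Lemma 4.5.

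For scalar images on general Lipschitz domains, our bound is optimal for $d=2$ and optimal up to a logarithm for $d=3$. We do not know whether a rough boundary really lowers the exponent for $d\ge4$. All results concern the continuous problem, and mesh-independent versions for discretizations remain to be studied.
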